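\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\FG}{\mathscr F}
\newcommand{\fun}[1]{\mathit{#1}}
\newcommand{\start}{\fun{start}}
\newcommand{\step}{\fun{step}}
\newcommand{\enc}{\fun{enc}}
\newcommand{\lb}{{\triangleleft}}
\newcommand{\rb}{{\triangleright}}

\title{Combining Warded Rules and Transitivity:\\
Loop-Blind Sets Capture the Multiply Recursive Queries\\ on Ordered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warded existential rules generalize Datalog and linear rules and have polynomial data complexity, but they cannot declare a relation between invented individuals to be transitive. We study what happens when such declarations are added. First, conjunctive query (CQ) entailment becomes undecidable, already for linear rules that mention one constant. It also becomes undecidable for sticky and for domain-restricted rules. Second, CQ entailment is decidable under a syntactic condition, \emph{loop-blindness}, which keeps rules that propagate invented individuals from testing whether such an individual lies on a cycle. Third, and this is our main result, on ordered fact bases with complemented relations, loop-blind sets express exactly the multiply recursive Boolean queries. Their data complexity is therefore not primitive recursive, they have no Datalog rewritings in general, and no fixed number of transitive predicates gives their full expressive power.
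\end{abstract}

\section{Introduction}

In ontology-based data access, a query is answered from stored facts together with general knowledge about their domain. \emph{Existential rules} express this knowledge by implications that may introduce unnamed individuals, called nulls. Entailment of conjunctive queries (CQs) is undecidable for arbitrary rules, so one works with restricted classes and asks what each class can express, and at what cost.

\emph{Warded} rules \cite{agp14,gp15} are among the most successful of these classes. They contain Datalog and linear rules, they underlie the Vadalog system \cite{bsg18}, and they capture polynomial time on ordered data. Weakly guarded rules capture exponential time \cite{grs14}. The most expressive published class with decidable membership and entailment that we know of, the saturating rule sets, reaches every level of the exponential time hierarchy, but each of its rule sets has elementary data complexity \cite{hk24}. All decidable homomorphism-closed queries can be captured only by a class that is not recursively enumerable \cite{bckrt21}.

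Wardedness forbids the rule stating that a relation such as `part of' is \emph{transitive}, as soon as this relation may hold between nulls. Baget, Bienvenu, Mugnier and Rocher \cite{bbmr15} asked which decidable classes tolerate the addition of transitivity. Guarded rules do not \cite{gpt13}, unless transitive atoms are kept out of guards \cite{abbv18}. Baget et al.\ showed that rules with acyclic dependencies do not either. For constant-free linear rules they obtained a Datalog rewriting and NL data complexity, provided that the query is atomic or the rules are `safe'. They conjectured that safety is unnecessary, and left sticky and domain-restricted rules open. Feier, Gogacz and Murlak \cite{fgm26} recently gave an Ackermann lower bound on the combined complexity of the linear case without safety. None of these positive results covers a class that contains Datalog and also creates infinitely many nulls.

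This paper treats warded rules, and makes three contributions.
First, we show that adding transitivity makes CQ entailment undecidable for sticky and for domain-restricted rules (Proposition~\ref{sticky}), and for linear rules with a single constant, hence for warded rules (Theorem~\ref{undec}).
Second, we identify the feature responsible in the warded case, a test for cycles through nulls. For the \emph{loop-blind} rule sets, which lack it, CQ entailment is decidable (Theorem~\ref{dec}). This class allows any arity and any number of transitive predicates. It contains all warded sets without transitivity, and all sets of inclusion dependencies with transitivity, safe or not.
Third, we determine its expressive power: on ordered fact bases with complemented relations, loop-blind sets define exactly the multiply recursive Boolean queries (Theorem~\ref{capture}). Two ingredients that are each polynomial in the data thus combine into a decidable language that goes beyond all primitive recursive queries.

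\section{Preliminaries}

Terms are constants, nulls or variables. An \emph{instance} is a set of atoms without variables, and a \emph{fact base} $\F$ is a finite instance without nulls. A \emph{rule} $B\to H$ consists of two conjunctions of atoms, its body and its head. The variables that occur only in $H$ are existentially quantified. Rules and CQs may contain constants, and CQs are Boolean. A rule is \emph{linear} if its body is one atom. A knowledge base (KB) $(\F,\R)$ entails a CQ iff the CQ holds in the \emph{chase}, the instance obtained from $\F$ by applying the rules exhaustively with fresh nulls.

A \emph{position} is a predicate together with an argument index. The \emph{affected} positions of a rule set form the least set that contains the positions of existential variables, and the head positions of every body variable whose body occurrences are all at affected positions. Such a body variable is \emph{harmful}, and the other body variables are \emph{harmless}. A harmful variable that occurs in the head is \emph{dangerous}. A rule set is \emph{warded} if each rule with dangerous variables has a body atom, its \emph{ward}, that contains them all and shares only harmless variables with the rest of the body. Rules without dangerous variables have no ward.

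A \emph{transitivity rule} is a rule $p(x,y)\wedge p(y,z)\to p(x,z)$, and $p$ is then called \emph{transitive}. A \emph{warded+trans} set is a union $\R=\R_W\cup\R_T$ of a warded set and a set of transitivity rules. Affected positions and wards refer to $\R_W$.

We use the fast-growing functions $F_\alpha$ and the classes $\FG_\alpha$ of functions computable in time bounded by a finite iterate of $F_\alpha$, for $\alpha\ge2$ \cite{s16}. Each $\FG_\alpha$ contains the elementary functions and is closed under composition. Its members are eventually below $F_{\alpha'}$ for every $\alpha'>\alpha$. The union of these classes over $\alpha<\omega$ is the class of primitive recursive functions. Their union over $\alpha<\omega^\omega$ is the class of \emph{multiply recursive} functions.

A \emph{subword} of a word is obtained by deleting letters. Order $A=\mathbb N^2\times(\Sigma^*)^L$ componentwise, using the subword order on $\Sigma^*$. A sequence $x_0,x_1,\dots$ in $A$ is \emph{bad} if there are no $i<j$ with $x_i\le x_j$. It is \emph{$n$-controlled} if all numbers and word lengths in $x_i$ are below $g^i(n)$, where $g(x)=x^3+1$.

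\begin{fact}[{\cite[Theorem 5.3]{ss11}}]\label{length}
Let $|\Sigma|\ge2$ and $L\ge1$. The $n$-controlled bad sequences in $A$ have a maximal length $\fun{len}_A(n)$. The function $\fun{len}_A$ is bounded by a function in $\FG_\beta$, where $\beta=\omega^{|\Sigma|-1}\cdot L+2$.
\end{fact}

The value $\fun{len}_A(n)$ is computable from $\Sigma$, $L$ and $n$, by exploring the finite tree of these sequences.

\section{Combining Joins and Transitivity}

A rule is \emph{domain-restricted} if each head atom contains all or none of the body variables \cite{blms11}. To define \emph{sticky} sets \cite{cgp12}, mark every body variable that is missing from some head atom of its rule. Whenever a marked variable occurs at a position in some body, mark all body variables that occur at this position in a head. The set is sticky if no marked variable occurs twice in a body.

The next proof composes relations by means of coloured transitive ones, a device familiar from guarded logics (see \cite{gpt13}).

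\begin{proposition}\label{sticky}
Entailment of atomic CQs is undecidable for rule sets that are both sticky and domain-restricted, extended with transitivity rules.
\end{proposition}

\begin{proof}
We simulate a two-counter machine with initial state $q_0$. For $i\in\{1,2\}$ and $b\in\{0,1\}$, the facts $\fun{col}_{i,0}(o_i)$ and $\fun{zero}(o_i)$ and the rules
$\fun{col}_{i,b}(x)\to \fun{succ}(x,x')\wedge \fun{col}_{i,1-b}(x')$
generate two copies of $\mathbb N$, coloured by parity. States are binary predicates, and $q_0(o_1,o_2)$ is a fact. For each instruction from $q$ to $q'$ that increments the first counter, and each $b$, take a new transitive predicate $p$ and the rules
\begin{align*}
\fun{succ}(x,x')\wedge \fun{col}_{1,b}(x)&\to p(x',x),\\
q(x,y)\wedge \fun{col}_{1,b}(x)&\to p(x,y),\\
p(x',y)\wedge \fun{col}_{1,1-b}(x')\wedge \fun{col}_{2,b'}(y)&\to q'(x',y)\qquad(b'=0,1).
\end{align*}
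Because of the colours, the $p$-atom in the third rule must be the composition of one atom from the first rule and one from the second. A decrement uses $\fun{succ}(x',x)$ instead, and a zero test is $q(x,y)\wedge\fun{zero}(x)\to q'(x,y)$. The second counter is symmetric. Thus $\exists x y\,q(x,y)$ is entailed iff state $q$ is reachable. The rules are domain-restricted. The only marked variables are those of the rules generating the two chains, so the set is sticky.
\end{proof}

These rules join different atoms on nulls that they propagate, which is what wardedness forbids. A join within a single atom turns out to be enough.

\begin{theorem}\label{undec}
CQ entailment is undecidable for linear rules with transitivity rules when the rules may mention one constant and heads may have several atoms, even with only unary and binary predicates. Hence it is undecidable for warded+trans KBs.
\end{theorem}

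The proof reuses a construction from Section~\ref{sec:power} and is given at the end of the appendix. Its only linear bodies with a repeated variable have the form $g(u,u)$, with $g$ transitive. We now exclude such tests.

\section{Warded Rules and Transitivity}

\subsection{Framework}

Call a harmful variable of a ward \emph{exposed} if it occurs in this ward only at exposed positions. Here the \emph{exposed positions} form the least set that contains both positions of each transitive predicate and all head positions of exposed variables. A warded+trans set is \emph{loop-blind} if no exposed variable occurs twice in its ward.

The condition can be checked in polynomial time. It holds if $\R_T=\emptyset$, and also if no ward repeats a harmful variable. It puts no constraint on queries or on rules without a ward.

\begin{example}
Let $\fun{partOf}$ be transitive. The following rules form a loop-blind set:
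\begin{gather*}
\fun{item}(x)\to\fun{partOf}(x,y)\wedge\fun{item}(y),\qquad
\fun{partOf}(x,y)\to\fun{joint}(x,y,z),\\
\fun{partOf}(x,u)\wedge\fun{insuredBy}(u,v)\to\fun{coveredBy}(x,v).
\end{gather*}
It stays loop-blind if we add $\fun{partOf}(x,x)\to\fun{cyclic}$, which has no ward. It does not if we add $\fun{joint}(x,x,z)\to\fun{faulty}(z)$.
\end{example}

\paragraph{Groundings}
Fix a loop-blind KB $(\F,\R)$ and a CQ $Q$. Let $C$ be their set of constants and $\tau$ the number of transitive predicates. We may assume that $C\neq\emptyset$ and $\tau\ge1$. We first separate the Datalog-like part of the rules from the linear part, in the spirit of \cite{gmm23}.

A \emph{grounding} of a rule of $\R_W$ replaces its harmless variables by constants from $C$. We write it as $S\wedge\beta\to H$, where $\beta$ comes from the ward. If there is no ward, $\beta$ is a new nullary atom $\start$. By wardedness, $S$ shares no variable with $\beta\to H$. Let $\Lambda_0=\{\start\to\F\}$. Obtain $\Lambda_{i+1}$ from $\Lambda_i$ by adding $\beta\to H$ for each grounding with $(\{\start\},\Lambda_i\cup\R_T)\models S$. As there are finitely many groundings, this reaches a fixpoint $\Lambda_*$.

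\begin{proposition}\label{ground}
$(\F,\R)\models Q$ iff $(\{\start\},\Lambda_*\cup\R_T)\models Q$.
\end{proposition}

\begin{proof}
A model of $(\F,\R)$, extended with $\start$, satisfies every $\Lambda_i$ by induction. Conversely, let $M$ be the chase of the second KB. Its nulls occur only at affected positions, since transitivity moves no term to another position. A match in $M$ of a body from $\R_W$ therefore sends harmless variables into $C$, and is a match of a grounding $S\wedge\beta\to H$. Since $S$ holds in $M$, it is entailed, so $\beta\to H$ is in $\Lambda_*$. Thus $M$ is a model of $(\F,\R)$.
\end{proof}

It remains to decide CQ entailment from $(\{\start\},\Lambda\cup\R_T)$, where $\Lambda$ is one of the sets $\Lambda_i$. Until the end of Section~\ref{sec:term}, instances use only constants from $C$, and all of $C$ counts among their terms.

\paragraph{Gadgets}
Given an atom $\alpha$ without variables, build a tree of atoms with root $\alpha$. The children of a node are the head atoms obtained by applying to it each applicable rule of $\Lambda$ once, with fresh nulls. For $d\le\infty$, the \emph{gadget} $G^d_\alpha$ is the set of atoms at depth at most $d$. Every map that fixes constants and sends $\alpha$ to $\alpha'$ extends to a homomorphism $G^d_\alpha\to G^d_{\alpha'}$.

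Reserve two nulls $\#1$ and $\#2$. A \emph{seed} is an atom $p(t_1,t_2)$ with $p$ transitive and $t_i\in C\cup\{\#i\}$. We obtain $\step_d(I)$ from an instance $I$ as follows. For each transitive $p$ and each pair $(e_1,e_2)$ joined by a nonempty directed $p$-path in $I$, form the seed $\sigma$ from $p(e_1,e_2)$ by writing $\#i$ in position $i$ when $e_i$ is a null. Then add a \emph{copy} of $G^d_\sigma$, in which $\#i$ becomes $e_i$ and all other nulls are fresh. The remark on homomorphisms gives:
\begin{itemize}
\item[$(*)$] If $\sigma=p(t_1,t_2)$ is a seed, $h$ fixes constants, and $I$ has a nonempty $p$-path from $h(t_1)$ to $h(t_2)$, then $h$ extends to a homomorphism $G^d_\sigma\to\step_d(I)$.
\end{itemize}
Put $J^d_0=G^d_{\start}$, $J^d_{i+1}=\step_d(J^d_i)$ and $J^\infty=\bigcup_iJ^\infty_i$.

\begin{proposition}\label{universal}
Every CQ that holds in some $J^d_i$ is entailed by $(\{\start\},\Lambda\cup\R_T)$. Every entailed CQ holds in $J^\infty$.
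\end{proposition}

\begin{proof}
Each $J^d_i$ is built by rule applications, which gives the first claim. For the second, we show that $J^\infty$ is a model. It satisfies $\R_T$, because the copy added for $p$ and $(e_1,e_2)$ contains $p(e_1,e_2)$. Each infinite gadget satisfies $\Lambda$. As the rules are linear, it suffices to check that each copy does too.

A copy is isomorphic to its gadget unless $e_1=e_2$ is a null, so consider this case. By induction on depth, $\#1$ and $\#2$ occur in $G^\infty_\sigma$ only at exposed positions. Suppose that a body maps to the copy of an atom $\gamma$. Each variable sent to $e_1$ is then exposed, so it occurs only once in the body. Hence the match lifts to $\gamma$, and the copy of the resulting head satisfies the rule.
\end{proof}

This is the only use of loop-blindness.

\subsection{Overview of the Algorithm}

The algorithm computes $\Lambda_0,\Lambda_1,\dots,\Lambda_*$ and finally tests $Q$. Each entailment test has three steps.\\[1mm]
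\textbf{Step 1} Compute the depth $D$ of Proposition~\ref{truncate}, and the finite gadgets of this depth.\\[1mm]
\textbf{Step 2} Compute the number $\ell$ of Proposition~\ref{bound}.\\[1mm]
\textbf{Step 3} Build the finite instance $J^D_\ell$ and evaluate the query on it.\\[1mm]
Although the algorithm chains forward, its completeness is proved by rewriting queries.

\section{Rewriting Steps in Detail}

Rewritings can become arbitrarily long. We show that their amount of branching stays bounded, provided that paths are allowed to be empty.

\paragraph{Path queries}
Let $\Sigma$ contain the letters $p$ and $p^-$ for each transitive $p$. A \emph{walk} in an instance follows $p$-atoms forwards, reading $p$, or backwards, reading $p^-$. For $w=a_1\cdots a_n\in\Sigma^*$, let $L(w)=a_1^*\cdots a_n^*$. The \emph{path atom} $w[t_1,t_2]$ holds if some walk from $t_1$ to $t_2$, possibly empty, has its label in $L(w)$. In particular, $\varepsilon[t_1,t_2]$ means $t_1=t_2$. The set $L(w)$ contains $w$ and is closed under subwords, and $u\in L(w)$ implies $L(u)\subseteq L(w)$. So $u[t_1,t_2]$ implies $w[t_1,t_2]$ whenever $u\in L(w)$, and in particular when $u$ is a subword of $w$.

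A \emph{path query} is an existentially closed conjunction of path atoms and ordinary atoms. Ordinary atoms may contain \emph{wildcards}, each of which matches any term. Arguments other than variables and wildcards are \emph{parameters}, and must be matched to themselves. Unless stated otherwise, parameters belong to $C$.

The \emph{incidence graph} of a path query has the variables and the atoms as vertices, and one edge for each occurrence of a variable in an atom. Degrees and connected components refer to this graph. Write $n^+=\max(n,0)$. The \emph{weight} of a variable is $(\deg-2)^+$, that of an ordinary atom is $(\deg-1)^+$, and that of a path atom is $0$. The weight of the query is the sum of these. It does not grow when atoms are deleted or variable occurrences are replaced by parameters.

Fix $K\ge1$ bounding the weights of $Q$ and of all bodies in $\R_W$. Then $K$ bounds the weight of every CQ that the algorithm tests.

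A path query is \emph{compact} if no variable of degree 2 joins two distinct path atoms. Two such atoms can be merged by concatenating their words, after inverting a word if necessary. So every path query is equivalent to a compact one of the same weight.

\begin{proposition}\label{compact}
A connected compact path query of weight at most $K$ has at most $3K$ path atoms and at most $7K$ ordinary atoms.
\end{proposition}

\begin{proof}
At most $K$ vertices have positive weight, and their degrees sum to at most $3K$. Deleting them leaves at most $3K$ connected parts, each a path or a cycle. The remaining ordinary atoms have degree at most 1, so a part has at most two of them, at its ends. By compactness, a part has at most one path atom.
\end{proof}

\subsection{Inside a Gadget}

Gadgets can be cut off at a depth that does not depend on the lengths of the words in the query.

\begin{proposition}\label{truncate}
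One can compute a number $D$, elementary in $K$ and the sizes of $\Lambda$, $\R_T$ and $C$, with the following property. Let $\alpha$ be $\start$ or a seed, and let $q$ be a path query of weight at most $K$ whose parameters are in $C$ or in $\alpha$. If $G^\infty_\alpha\models q$, then $G^D_\alpha\models q$.
\end{proposition}

\subsection{Removing a Gadget}

The next step removes one gadget from a match. As with the piece-unifiers used in \cite{bbmr15}, each connected piece of the query that lies in the gadget is replaced by a condition that makes the gadget appear.

\begin{proposition}\label{rewrite}
Let $I'$ consist of an instance $I$ and one of the copies added by $\step_\infty(I)$. For every path query $q$ of weight at most $K$ with $I'\models q$, there is a path query $q'$ of weight at most $K$ such that
\begin{enumerate}
\item $I\models q'$, and
\item for every instance $J$, if $J\models q'$ then $\step_D(J)\models q$.
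\end{enumerate}
\end{proposition}

\begin{example}
Let $a,b,d$ be transitive, and take the rule $d(x,y)\to a(x,z)\wedge b(z,y)$. The query $ab[c,c']$ can be rewritten into $adb[c,c']$. This is sound when the $d$-part of the walk is nonempty, since the rule then applies. It is also sound when this part is empty, since the original query then holds already. Both queries have weight $0$.
\end{example}

Both propositions are proved in the appendix.

\section{Termination and Correctness}\label{sec:term}

Write $J_i$ for $J^D_i$. Stage $i$ is \emph{stable} if $J_i$ and $J_{i+1}$ satisfy the same path queries of weight at most $K$. The following stabilization argument is modelled on those for well-structured transition systems \cite{acjt00}.

\begin{proposition}\label{stable}
If stage $i$ is stable, then every path query of weight at most $K$ that holds in $J^\infty$ holds in $J_i$.
\end{proposition}

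\begin{proof}
A match of such a query $q$ uses $G^\infty_{\start}$ and finitely many copies. Each copy is attached to a finite path from an earlier stage. So the copies used can be completed to a finite list, in which each is attached to a path in the union of $G^\infty_{\start}$ and the preceding copies. We use induction on the length of this list, for all $q$ at once.

If the list is empty, then $J_0\models q$ by Proposition~\ref{truncate}. Otherwise, apply Proposition~\ref{rewrite} to the last copy. By induction, the resulting $q'$ holds in $J_i$. Hence $q$ holds in $J_{i+1}$, and by stability in $J_i$.
\end{proof}

\begin{proposition}\label{bound}
Let $A=\mathbb N^2\times(\Sigma^*)^{3K}$. One can compute a number $n_0$, elementary in $K$ and the sizes of $\Lambda$, $\R_T$ and $C$, such that some stage $i\le\ell:=\fun{len}_A(n_0)$ is stable.
\end{proposition}

\begin{proof}
For each stage $i$ before the first stable one, choose a path query $q_i$ of weight at most $K$ that holds in $J_{i+1}$ but not in $J_i$. We may take it connected and compact. Fix a match in $J_{i+1}$, delete all cycles from its walks, and replace each word by the label of its shortened walk. The new query holds in $J_{i+1}$ and implies the old one, so it still fails in $J_i$. We may therefore assume that the words of $q_i$ are shorter than the number $T_{i+1}$ of terms of $J_{i+1}$.

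The \emph{skeleton} of $q_i$ is obtained by erasing its words, up to renaming of variables. By Proposition~\ref{compact}, the possible skeletons can be numbered from $0$ to some elementary bound $M$. Represent $q_i$ by
\[(s,\;M-s,\;w_1,\dots,w_{3K})\in A,\]
where $s$ is the number of its skeleton and the $w_j$ are its words, in an order fixed by the skeleton and padded with empty words. Suppose that $i<j$ and that the tuple of $q_i$ is below that of $q_j$. Then the skeletons agree, and $q_i$ implies $q_j$. So $q_j$ holds in $J_{i+1}\subseteq J_j$, a contradiction. The sequence of tuples is thus bad.

Let $N$ bound the number of terms in $G^D_\sigma$ for all seeds $\sigma$. Then $T_{i+1}\le(\tau N+1)T_i^2$. Choose $n_0$ larger than $M$, $T_1$ and $\tau N$. By induction $T_{i+1}<g^i(n_0)$, so the sequence is $n_0$-controlled and has length at most $\ell$.
\end{proof}

\begin{theorem}\label{dec}
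CQ entailment over loop-blind warded+trans KBs is decidable. For a fixed CQ and a fixed loop-blind set with $\tau\ge1$ transitive predicates, it is decidable in time bounded by a function in $\FG_\beta$, for some $\beta<\omega^{2\tau}$.
\end{theorem}

\begin{proof}
By Propositions~\ref{universal}, \ref{stable} and~\ref{bound}, a CQ of weight at most $K$ is entailed by $(\{\start\},\Lambda\cup\R_T)$ iff it holds in $J_\ell$. Together with Proposition~\ref{ground}, this shows that the algorithm is correct.

If $\R$ and $Q$ are fixed, then so are $K$ and $A$, and there are polynomially many tests. Any larger value of $\ell$ is also correct. So we may use the bound of Fact~\ref{length}, for which $\beta=\omega^{2\tau-1}\cdot3K+2$. Each test then takes time elementary in this bound and in $|\F|$.
\end{proof}

\section{Complexity and Expressive Power}\label{sec:power}

Fix an input schema. An \emph{ordered fact base} contains the input relations, their complements, and the successor relation and the two endpoints of a linear order on its constants. A \emph{Boolean query} is an isomorphism-closed set of ordered fact bases. We identify it with the language of their standard binary encodings. A pair $(\R,Q)$ \emph{expresses} it if it consists of the ordered $\F$ with $(\F,\R)\models Q$. On ordered fact bases, Datalog defines every isomorphism-invariant relation computable in polynomial time (see \cite{degv01}).

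\begin{theorem}\label{capture}
A Boolean query on ordered fact bases is expressible by a loop-blind warded+trans set and a CQ if and only if it is multiply recursive. The rules can be chosen without constants, and the CQ can be a single nullary atom.
\end{theorem}

Theorem~\ref{dec} gives one direction. For the other, we simulate a fixed unreliable machine, whose first and last configurations are both computed from the data.

\subsection{Lossy Machines}

A \emph{two-stack machine} has finitely many states. Each transition changes the state and pushes or pops one given symbol on the left or the right stack. Configurations are written $(u,q,v)$, with the tops of both stacks next to $q$. A \emph{lossy run} may also delete any stack symbols at any time.

\begin{proposition}\label{machine}
Let $Z\subseteq\{0,1\}^*$ be multiply recursive and $r\ge1$. There are a two-stack machine and configurations $\fun{init}_m$ and $\fun{fin}_{m,z}$, computable in time polynomial in $m+|z|$, such that $\fun{init}_m$ has size $O(m)$ and, for all large $m$ and all $z$ of length $m^r$:
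\begin{enumerate}
\item if $z\in Z$, there is a run without losses from $\fun{init}_m$ to $\fun{fin}_{m,z}$;
\item if $z\notin Z$, there is no lossy run from $\fun{init}_m$ to $\fun{fin}_{m,z}$.
\end{enumerate}
\end{proposition}

The appendix derives this from the weak computers for fast-growing functions of \cite{cs08,ks13}.

We next turn a two-stack machine into a word rewriting system. The \emph{left letters} are a copy of the stack alphabet and a separator $\lb$. The \emph{right letters} are another copy and a separator $\rb$. The \emph{head letters} are the states and the push transitions. Put
\[\enc(u_1\cdots u_i,\,q,\,v_1\cdots v_j)=\lb u_1\lb\cdots u_i\lb\;q\;\rb v_1\rb\cdots v_j\rb .\]
A transition from $q$ to $q'$ that pops $b$ on the right gives the \emph{production}
$\lb q\rb b\rb\Rightarrow\lb q'\rb$.
A transition $\delta$ from $q$ to $q'$ that pushes $b$ on the right gives the four productions
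\[\lb q\rb\Rightarrow\lb\delta\rb,\qquad \delta\rb\Rightarrow\delta b\rb,\qquad \lb\delta b\Rightarrow\lb q'b,\qquad q'b\Rightarrow q'\rb b .\]
Transitions on the left stack give the mirror images. Once a push has begun, only its next production applies. Hence $\enc(\gamma)\Rightarrow^*\enc(\gamma')$ iff there is a run without losses from $\gamma$ to $\gamma'$.

Every production has the form $awc\Rightarrow adc$, for letters $a,c,d$ and a word $w$, and neither side has two equal adjacent letters. A \emph{careless step} deletes a letter, doubles a letter, or replaces a left-hand side $awc$ by $d$ alone.

\begin{proposition}\label{careless}
If careless steps lead from $\enc(\gamma)$ to $\enc(\gamma')$, then there is a lossy run from $\gamma$ to $\gamma'$.
\end{proposition}

The proof, in the appendix, counts a block of equal letters as one letter. Reading transitivity backwards as doubling, and neutralizing it in this way, is also the basis of the counter simulation in \cite{fgm26}.

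\subsection{The Rule Set}

In \cite{fgm26}, the initial configuration is the query. Here the query is fixed. We therefore use constants of the fact base as the states of an automaton that reads the initial configuration along a path of nulls. Transitivity makes this possible without joining on nulls in $\R_W$.

\begin{proof}[Proof of Theorem~\ref{capture}]
Take a multiply recursive Boolean query. Let $Z$ consist of the encodings of its members, each followed by any word in $10^*$. A fact base with $n$ constants has an encoding of length polynomial in $n$. Choose $r$ above the degree of this polynomial, and apply Proposition~\ref{machine}. Choose $\lambda$ with $|\enc(\fun{init}_m)|\le\lambda m$, and put $m=\lfloor(n-1)/\lambda\rfloor$. For large $n$, the encoding of the input $\F$ can be padded by a word in $10^*$ to a word $z$ of length $m^r$.

Write $\enc(\fun{init}_m)=a_1\cdots a_N$ and $W=\enc(\fun{fin}_{m,z})$. Note that $a_1=\lb$, that $W$ ends in $\rb$, and that $N<n$. Let $\kappa_0,\dots,\kappa_N$ be the first $N+1$ constants of $\F$. Number the positions of $W$ by tuples of constants of a fixed length. A fixed Datalog program derives exactly the following facts:
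\begin{itemize}
\item $\fun{begin}(\kappa_0,\vec\imath)$ for the first position $\vec\imath$ of $W$, and $\fun{end}(\vec\imath,\kappa_N)$ for the last;
\item $\fun{next}_a(\vec\imath,\vec\jmath)$ if position $\vec\imath$ carries the letter $a$ and is followed by $\vec\jmath$;
\item $\fun{link}_{a_j,a_{j+1}}(\kappa_j,\kappa_{j+1})$ for $1\le j<N$, and $\fun{ask}(\kappa_0,\kappa_1)$.
\end{itemize}
For the finitely many small $n$, it derives none of these, and derives the nullary atom $\fun{goal}$ iff $\F$ belongs to the query. From now on, $n$ is large.

Make every letter a transitive predicate. Add the following rules, for all letters $a,b$, with one rule~\eqref{r4} for each production with left-hand side $b_0\cdots b_s$ and new middle letter $d$:
\begin{align}
\fun{begin}(u,\vec\imath)&\to\fun{at}(u,\vec\imath)\label{r1}\\
\fun{at}(x,\vec\imath)\wedge\fun{next}_a(\vec\imath,\vec\jmath)&\to a(x,y)\wedge\fun{at}(y,\vec\jmath)\\
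\fun{at}(x,\vec\imath)\wedge\fun{end}(\vec\imath,v)&\to\rb(x,v)\label{r3}\\
d(x,y)&\to b_0(x,z_1)\wedge b_1(z_1,z_2)\wedge\dots\wedge b_s(z_s,y)\label{r4}\\
b(x,v)\wedge\fun{link}_{a,b}(u,v)&\to a(x,u)\label{r5}\\
\lb(u,v)\wedge\fun{ask}(u,v)&\to\fun{goal}\label{r6}
\end{align}
The variables $u,v,\vec\imath,\vec\jmath$ are harmless, and the first body atom is the ward whenever one is needed. No ward repeats a variable, so the set is loop-blind. Rules \eqref{r1}--\eqref{r3} build one directed path from $\kappa_0$ to $\kappa_N$, with label $W$ and with nulls as inner vertices. We show that $\fun{goal}$ is entailed iff $z\in Z$.

Suppose that $z\in Z$, so that $a_1\cdots a_N\Rightarrow^*W$. Consider a production $awc\Rightarrow adc$ and a path in the chase whose label contains $adc$. Applying rule~\eqref{r4} to its $d$-atom, and then the transitivity of $a$ and $c$, gives a path with $awc$ in that place. So the chase has a path $\kappa_0=e_0,\dots,e_N=\kappa_N$ with label $a_1\cdots a_N$. From $a_{j+1}(e_j,\kappa_{j+1})$, rule~\eqref{r5} derives $a_j(e_j,\kappa_j)$, and transitivity gives $a_j(e_{j-1},\kappa_j)$. By downward induction we obtain $a_1(\kappa_0,\kappa_1)$, and rule~\eqref{r6} gives $\fun{goal}$.

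For the converse, start the chase with the Datalog program and rules \eqref{r1}--\eqref{r3}, which depend on no other rule. To a directed path of letter atoms from $\kappa_0$ to $\kappa_j$ ($j\ge1$) with label $v$, assign the word $v\,a_{j+1}\cdots a_N$. We claim that careless steps lead from every such word to $W$. Initially the only such word is $W$. After a further rule application, reroute any path that uses new atoms through the atoms that matched the body. There are three cases.
\begin{itemize}
\item For a transitivity rule, rerouting doubles a letter.
\item For rule~\eqref{r4}, a path that enters the new atoms must follow all of them. Rerouting replaces $awc$ by $d$.
\item For rule~\eqref{r5}, the new atom $a_j(e,\kappa_j)$ ends the path, because no letter atom ever leaves $\kappa_1,\dots,\kappa_N$. Replacing it by $a_{j+1}(e,\kappa_{j+1})$ deletes one letter $a_j$ from the assigned word.
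\end{itemize}
This proves the claim by induction. If $\fun{goal}$ is derived, the atom $\lb(\kappa_0,\kappa_1)$ is a path with assigned word $a_1\cdots a_N$. Proposition~\ref{careless} gives a lossy run from $\fun{init}_m$ to $\fun{fin}_{m,z}$, and so $z\in Z$.
\end{proof}

\begin{corollary}
There are a fixed loop-blind set and a fixed atomic CQ whose entailment problem is not primitive recursive, and hence has no Datalog rewriting. For every $\tau$, some query expressible by a loop-blind set is not expressible by any loop-blind set with at most $\tau$ transitive predicates.
\end{corollary}

\begin{proof}
Let $\tau\ge1$. By the time hierarchy theorem, some multiply recursive language is not decidable in time bounded by a function of $\bigcup_{\beta<\omega^{2\tau}}\FG_\beta$. View its words as ordered fact bases, and apply Theorems~\ref{capture} and~\ref{dec}.
\end{proof}

\section{Conclusion}

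Transitivity makes CQ entailment undecidable for sticky, domain-restricted and warded rules. For warded rules, excluding one kind of equality test restores decidability. On ordered data, the resulting language expresses exactly the multiply recursive queries.

Our results do not cover constant-free linear sets that fail to be loop-blind. We have also not determined the exact data complexity for a given number of transitive predicates. The case of a single one, which suffices for a `part of' hierarchy, seems the most useful to settle next.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Proposition~\ref{truncate}}]
We may assume that $q$ is connected and compact, so that it has at most $10K$ atoms. Let $\fun{dep}(\alpha,q)$ be the least $d$ with $G^d_\alpha\models q$.

\emph{Cutting.} Suppose that $\fun{dep}(\alpha,q)=d+1\ge2$. Fix a match in $G^{d+1}_\alpha$, with a walk for each path atom. Let $B$ consist of $C$ and the terms of $\alpha$ and of its children. Replace every variable mapped into $B$ by its image. Split each walk at all inner visits to $B$, and replace its atom by one path atom per segment, whose word is the label of the segment. An atom with an empty walk gets the word $\varepsilon$, and is dropped if its arguments are now parameters. The resulting query implies $q$. Moreover, $L(u)\subseteq L(w)$ whenever an atom with word $u$ comes from one with word $w$.

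The gadgets $G^d_\beta$ of the children $\beta$ of $\alpha$ share only terms of $B$, and a term of $B$ that occurs in $G^d_\beta$ is in $C$ or in $\beta$. So each component $q'$ of the cut query either holds in $\{\alpha\}$, or holds in a single $G^d_\beta$ and has its parameters in $C$ or in $\beta$. If all components of the second kind had $\fun{dep}(\beta,q')<d$, then $q$ would hold in $G^d_\alpha$. So one of them has $\fun{dep}(\beta,q')=d$. Cutting applies to any atom and query, so we can repeat it. We obtain pairs $(\alpha_0,q_0)=(\alpha,q),(\alpha_1,q_1),\dots$ whose depths decrease by one at each step, down to $1$.

\emph{Counting.} Each atom of $q_j$ descends from an atom of $q$, its \emph{origin}. Cutting creates no variables, and each variable occurrence passes to at most one atom, in the same argument place. Since $q_j$ is connected, either it is a single atom without variables, or all its atoms contain variables. So it has at most $20K$ atoms.

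The \emph{profile} of $(\alpha_j,q_j)$ records $\alpha_j$ and the origin and arguments of each atom of $q_j$, up to renaming the nulls of $\alpha_j$. It omits the words. The number of possible profiles has an elementary bound $D$ that does not depend on $q$.

Suppose that $i<j$ have the same profile, and rename nulls so that $\alpha_i=\alpha_j$. Each atom of $q_j$ then descends from the atom of $q_i$ with the same origin and arguments. Indeed, either $q_i$ has only one atom, or the two atoms carry the same variable occurrence of $q$. Hence $q_j$ implies $q_i$, and $\fun{dep}(\alpha_i,q_i)\le\fun{dep}(\alpha_j,q_j)$, a contradiction. All profiles are therefore distinct, and $\fun{dep}(\alpha,q)\le D$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{rewrite}}]
Let the copy be that of $G^\infty_\sigma$, with $\sigma=p(t_1,t_2)$, attached to a nonempty $p$-path from $e_1$ to $e_2$ in $I$. Fix a match of $q$ in $I'$, with its walks.

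\emph{Preparation.} We modify $q$ in three ways. Each yields a query that implies the previous one, is still matched in $I'$, and has no larger weight.
\begin{enumerate}
\item Replace each path atom by a chain of one-letter path atoms that follows its walk, using new variables of degree 2. Use one $\varepsilon$-atom if the walk is empty.
\item Replace each variable mapped to a constant by that constant.
\end{enumerate}
Every atom other than an $\varepsilon$-atom is now matched by one atom of $I'$. Call it \emph{new} if that atom is not in $I$, and in this case choose a preimage of that atom in $G^\infty_\sigma$. An $\varepsilon$-atom is new if its variables are mapped to a fresh null of the copy. All other atoms are \emph{old}, and are matched in $I$.
\begin{enumerate}
\item[3.] For each occurrence, in a new atom, of a variable $v$ mapped into $I$, put a new variable $v'$ in its place and add the old atom $\varepsilon[v,v']$.
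\end{enumerate}
The chosen preimage has $\#1$ or $\#2$ at the place of $v'$. We call $v'$ a \emph{1-port} or a \emph{2-port} accordingly.

\emph{Pieces.} A \emph{piece} is a connected component of the set of new atoms. Its variables are ports, which have weight $0$, and \emph{inner} variables, which are mapped to fresh nulls and occur nowhere else. Replacing each $i$-port of a piece $P$ by the parameter $\#i$ gives a query $P^\sigma$ of weight at most $K$ that holds in $G^\infty_\sigma$. By Proposition~\ref{truncate}, $G^D_\sigma\models P^\sigma$.

Call $P$ \emph{anchored} if it contains an ordinary atom or a constant. Let $n_i$ be its number of $i$-ports, let $n=n_1+n_2$, and let $\mu$ be the total weight of its atoms and inner variables. We claim that
\begin{equation}\label{euler}
\mu\ge(n-2)^+,\qquad\text{and}\qquad\mu\ge(n-1)^+\ \text{ if $P$ is anchored.}
\end{equation}
The incidence graph of $P$ is connected, so the sum of $\deg-2$ over its vertices is at least $-2$. Each port has degree 1 in this graph. The sum over the other vertices is therefore at least $n-2$. Each of them has weight at least $\deg-2$. An ordinary atom, or a path atom with a constant, has weight at least $\deg-1$. This proves~\eqref{euler}.

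\emph{The query $q'$.} For each piece $P$, delete its atoms and merge its $i$-ports into one variable $x_i$. Let $s_i$ be $x_i$ if $n_i>0$, be $t_i$ if $t_i$ is a constant, and be a wildcard otherwise. Then add atoms as follows, where $u$ is a new variable.
\begin{itemize}
\item[(a)] If $P$ is not anchored and $n_1,n_2>0$, add $p[x_1,x_2]$.
\item[(b)] If $P$ is not anchored and $n_1n_2=0$, add nothing.
\item[(c)] If $P$ is anchored and some $s_i$ is a wildcard, add $p(s_1,s_2)$.
\item[(d)] If $P$ is anchored and no $s_i$ is a wildcard, add $p(s_1,u)\wedge p[u,s_2]$ when $s_1$ is a constant, and $p[s_1,u]\wedge p(u,s_2)$ otherwise.
\end{itemize}
In cases (a), (c) and (d), each $x_i$ that exists has degree $n_i+1$ and weight $n_i-1$. The variable $u$ has weight $0$. An added ordinary atom has weight $0$, except in case (d) with $n_1,n_2>0$, where it has weight $1$. So the total weight that replaces $\mu$ is $(n-2)^+$ in cases (a) and (b), and $(n-1)^+$ in cases (c) and (d). All other weights are unchanged. By~\eqref{euler}, $q'$ has weight at most $K$.

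Sending each $x_i$ to $e_i$, and using the $p$-path from $e_1$ to $e_2$, shows that $I\models q'$.

Now take a match of $q'$ in an instance $J$, and give each port the value of its merged variable. The old atoms are then satisfied. Consider a piece $P$. If it is not anchored and all its ports have the same value, give this value to all its variables (any value if it has no port). Its atoms then hold by empty walks.

In all other cases, the atoms added for $P$ provide a nonempty $p$-path in $J$ from $h(t_1)$ to $h(t_2)$, for some map $h$ that fixes constants and sends $\#i$ to the value of $x_i$ when $n_i>0$. By $(*)$, $h$ extends to a homomorphism $G^D_\sigma\to\step_D(J)$. Composing it with a match of $P^\sigma$ satisfies $P$ with the required values on its ports. Distinct pieces share no variables, so $\step_D(J)\models q$.
\end{proof}

A relation on words is \emph{rational} if it is computed by a nondeterministic finite transducer. The next statement is Lemma~4 of \cite{ks13}, applied to the words in equation~(24) of that paper. We write $\fun{Fw}$ and $\fun{Bw}$ for the lossy versions of the relations defined there, which are rational too.

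\begin{fact}[\cite{ks13}]\label{weak}
For each $k\ge1$ there are rational relations $\fun{Fw}$ and $\fun{Bw}$, each allowing arbitrary deletions before and after its step, fixed words $\varphi,\psi$, and words $\varphi_m,\psi_m$ of length $O(m)$, computable in time polynomial in $m$, such that for all $m,n>1$:
\begin{enumerate}
\item if $\fun{Fw}$-steps lead from $\varphi_m$ to $\varphi\#^n$, then $n\le F_{\omega^k}(m)$;
\item if $\fun{Bw}$-steps lead from $\psi\#^n$ to $\psi_m$, then $n\ge F_{\omega^k}(m)$;
\item for $n=F_{\omega^k}(m)$, both kinds of sequence exist and are nonempty.
\end{enumerate}
\end{fact}

\begin{proof}[\textbf{Proof of Proposition~\ref{machine}}]
Take a nondeterministic Turing machine with $1^m$ on a read-only input tape. It guesses a word of length $m^r$, copies it to a write-only output tape, and accepts iff the word is in $Z$. For some $k$ and all large $m$, it needs at most $F_{\omega^k}(m)$ work cells.

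We define a rational relation $T$ on words $\theta\,\$\,X\,\$\,Y\,\$\,O$, where $\theta$ is a control letter. It works in three phases.
\begin{enumerate}
\item Apply $\fun{Fw}$ to $X$ one or more times. When $X=\varphi\#^n$, the next phase may begin with $X=\#^n$.
\item Simulate the Turing machine with work tape $X$, input $Y$ and output $O$. Its state is kept in $\theta$ and its heads are marks on letters, so the lengths of $X$ and $Y$ do not change. On acceptance, if $|X|>1$, remove the marks and replace $X$ by $\psi\#^{|X|}$.
\item Apply $\fun{Bw}$ to $X$ one or more times.
\end{enumerate}
The source word is at the start of phase 1 and has segments $(\varphi_m,1^m,\varepsilon)$. The target word is in phase 3, after at least one step, and has segments $(\psi_m,1^m,z)$. If $z\in Z$, then $T$-steps lead from source to target by Fact~\ref{weak}.

Conversely, suppose that $T$-steps and deletions lead from source to target. The control letter and the two separators are never deleted, since $T$ applies only to words that have them. The segment $Y$ never grows, so it loses nothing. By Fact~\ref{weak}, the work tape has at most $F_{\omega^k}(m)$ cells when phase 2 begins, and at least that many when it ends. So it loses nothing either, and the simulation is exact. Hence $z$ is a subword of a word in $Z$ of length $m^r$. As $|z|=m^r$, we get $z\in Z$.

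Finally, a two-stack machine iterates $T$. In its home state it holds the current word on the right stack, and each stack has a bottom marker. It pops the word into a transducer for $T$ and pushes the output on the left. When the transducer is in a final state, it pops and restores the right marker. It then moves the output to the right stack, pops and restores the left marker, and returns home. A marker is pushed only just after being popped, so a lost marker never returns. Between two visits to the home state, a lossy run thus performs one $T$-step and some deletions. Let $\fun{init}_m$ and $\fun{fin}_{m,z}$ be the home configurations that hold the source and the target.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{careless}}]
For a word $U$, obtain $[U]$ by contracting each block of equal letters to one letter and then erasing the separators. This operation ignores doubling and is monotone for the subword order. Consider a word $Ue^jV$, where $j\ge1$, $e$ is a head letter, $U$ consists of left letters and $V$ of right letters. Its \emph{configuration} is
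\begin{itemize}
\item $([U],e,[V])$ if $e$ is a state;
\item $([U],q',[bV])$ if $e$ pushes $b$ on the right and leads to $q'$;
\item $([Ub],q',[V])$ if $e$ pushes $b$ on the left and leads to $q'$.
\end{itemize}
Call a word \emph{sound} if it has no head letter, or if it has this form and its configuration is reachable from $\gamma$ by a lossy run. The word $\enc(\gamma)$ is sound, and the configuration of $\enc(\gamma')$ is $\gamma'$. So it suffices to show that careless steps preserve soundness.

This is clear for deletion and doubling. A word without head letters contains no left-hand side. Up to symmetry, the remaining steps are the following.
\begin{itemize}
\item $U\lb q\rb b\rb V$ becomes $Uq'V$. This is a pop, since $[\rb b\rb V]=b[V]$.
\item $U\lb q\rb V$ becomes $U\delta V$. This is a push followed by losses, since $[bV]$ is a subword of $b[V]$.
\item $U\delta^j\rb V$ becomes $U\delta^{j-1}bV$, and $[bbV]$ is a subword of $[b\rb V]$.
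\item $U\lb\delta bV$ becomes $Uq'V$, and $[V]$ is a subword of $[bbV]$.
\item $U(q')^jbV$ becomes $U(q')^{j-1}\rb V$, and $[\rb V]$ is a subword of $[bV]$.
\end{itemize}
In the last three cases, either no head letter remains, or the configuration changes only by losses.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{undec}}]
It is undecidable whether a two-stack machine has a run without losses from $\gamma$ to $\gamma'$, that is, whether $\enc(\gamma)\Rightarrow^*\enc(\gamma')$. We use the productions of Section~\ref{sec:power}, and enforce their contexts by unary predicates $T_{ab}$, one for each pair of letters. Call a directed path of letter atoms from $\kappa_0$ to $\kappa_1$ \emph{well typed} if $T_{ab}$ holds at each inner vertex that the path enters by $a$ and leaves by $b$. The fact base consists of a well-typed path of constants with label $\enc(\gamma')$. The CQ asks for a well-typed path with label $\enc(\gamma)$.

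Let $o$ be a new constant, and make all binary predicates transitive. For each production $\rho=(awc\Rightarrow adc)$ with $awc=b_0\cdots b_s$, take the \emph{expansion rule}
\[d(x,y)\to b_0(x,z_1)\wedge\dots\wedge b_s(z_s,y)\wedge l_\rho(x,m)\wedge r_\rho(m,y)\wedge\bigwedge_{i=1}^s f_{\rho,i}(m,z_i)\]
and, for $1\le i\le s$, the linear rules
\begin{align*}
T_{ad}(u)&\to l_\rho(o,u), & l_\rho(o,u)&\to g_\rho(o,u),\\
T_{dc}(u)&\to r_\rho(u,o), & r_\rho(u,o)&\to g_\rho(u,o),\\
g_\rho(u,u)&\to f_{\rho,i}(o,u), & f_{\rho,i}(o,u)&\to T_{b_{i-1}b_i}(u).
\end{align*}

\emph{Types.} Call the constants of the fact base and the nulls $z_i$ \emph{points}. We give each point at most one \emph{type}, in order of creation. An inner constant has the type stated in the facts, and $\kappa_0,\kappa_1$ have none. An expansion is \emph{legal} if its $x$ has type $ad$ and its $y$ has type $dc$. In a legal expansion, $z_i$ has type $b_{i-1}b_i$. In an illegal one it has no type. We claim that $T_{ab}(u)$ is derived for a point $u$ iff $u$ has type $ab$.

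In a legal expansion, induction gives $l_\rho(o,x)$ and $r_\rho(y,o)$. We obtain $l_\rho(o,m)$ and $r_\rho(m,o)$, then $g_\rho(m,m)$, then $f_{\rho,i}(o,z_i)$, and finally the type of $z_i$.

For the converse, call a $T$-atom \emph{wrong} if it gives a point a type that it does not have, or if it holds of the null $m$ of an illegal expansion. Suppose that no wrong atom has been derived so far. Let $u$ be a point or the null $m$ of an illegal expansion. The $l_\rho$-atoms that do not start at $o$ go from points to nulls $m$. So $l_\rho(o,u)$ requires that $u$ be a point of type $ad$, or the null $m$ of a $\rho$-expansion whose $x$ has type $ad$. The same holds for $r_\rho(u,o)$, with $dc$ and $y$. These two atoms cannot both hold, since $ad\ne dc$ and the expansion, if any, is illegal. Every $g_\rho$-atom produced by a linear rule contains $o$, so $g_\rho(u,u)$ would require both. Hence $f_{\rho,i}(o,u)$ can hold only if $u$ is the null $z_i$ of a legal $\rho$-expansion. The next $T$-atom is therefore not wrong, and the claim follows.

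\emph{Paths.} We show that the labels of well-typed paths in the chase are exactly the words $U$ with $U\Rightarrow^*\enc(\gamma')$. If the label of a well-typed path contains the right-hand side $adc$ of a production, the expansion of this $d$-atom is legal. With the transitivity of $a$ and $c$, it gives a well-typed path with $awc$ in place of $adc$. So every such word $U$ occurs.

For the converse, observe that the letter atoms always form an acyclic graph. Also, an expansion followed by transitive closure adds no letter atom between older points, because $b_0\ne b_1$. As $\enc(\gamma')$ has no equal adjacent letters, the only path from $\kappa_0$ to $\kappa_1$ without nulls is the one in the fact base.

Take a well-typed path with nulls, and the latest expansion that created one of its points. The whole path is present after this expansion and transitive closure. Adjacent letters of $b_0\cdots b_s$ differ, so the path contains a segment $u,z_1,\dots,z_s,v$ with label $awc$, and all its other points are older. Moreover, $u=x$ or $a(u,x)$ holds, and $v=y$ or $c(y,v)$ holds.

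Since $z_1$ has a type, the expansion is legal, and $x$ has type $ad$. In particular $x\ne\kappa_0$. If $u=x$, then $x$ is an inner vertex that the path leaves by $a$, which contradicts $a\ne d$. Likewise $v\ne y$. Replacing the segment by $u,x,y,v$ therefore gives a well-typed path on older points, and its label results from applying $\rho$. By induction on the latest expansion used, the label of the original path rewrites to $\enc(\gamma')$.

The CQ is thus entailed iff $\enc(\gamma)\Rightarrow^*\enc(\gamma')$. Linear rule sets are warded, which gives the second statement.
\end{proof}

\end{document}
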